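# When Does Indirect Policy Iteration Satisfy an ISS Bound? A Short Proof for Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the **input-to-state stability (ISS)** theorem of Song and Iannelli for **indirect policy iteration (IPI)**, which couples recursive least squares with policy iteration for the linear quadratic regulator. The theorem is stated under the sole assumption that all model estimates are stabilizable. In that form it is **false**, as a scalar example shows. Assuming a stabilizing Riccati solution and an initial gain that stabilizes the initial model, we give a short proof that the claimed inequality holds **exactly when the iterates are bounded**. The decay rate is explicit, and the ISS gain depends only on the plant, the cost and the bound on the iterates. For sufficiently small model errors, boundedness is automatic. The proof consists of one contraction estimate and one compactness argument.

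## 1 Introduction

Indirect data-driven control designs a controller from a model that is still being identified. For policy iteration, Song and Iannelli [1, Theorem 1] bound the error in the cost matrix by a geometrically decaying term plus a multiple of the identification error.

Their full-length treatment [2] vectorizes the iteration and estimates the resulting matrices under model perturbations. A local version appears in [3], and noisy data are treated in [4]. The pattern of a nominal contraction plus a small perturbation is used by Pang and Jiang [5] for errors in policy evaluation.

This note makes three contributions:

1. A global Frobenius-norm contraction for exact policy iteration from any stabilizing gain, with an explicit rate.
2. A short derivation of the ISS inequality for small model errors, and for model errors of any size when the iterates are bounded.
3. Counterexamples showing that the hypotheses of [1] do not imply boundedness.

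Because of item 3, the theorem of [1] cannot be proved as printed. In the setting of Sections 2 and 3.1, we prove its inequality, unchanged, on every run on which it can hold.

Section 3 states the results, Section 4 gives the counterexamples, and Section 5 compares the argument with earlier ones. Appendix A contains the entire proof and uses no result of [1]–[5].

**Notation.** The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. A gain $K$ *stabilizes* a model $\vartheta=[\tilde A,\tilde B]$ if $\tilde A+\tilde BK$ is Schur stable.

## 2 Problem Setting and Policy Iteration

The plant $\theta=[A,B]$ and the cost are

$$x_{t+1}=Ax_t+Bu_t,\qquad \sum_t \left(x_t^TQx_t+u_t^TRu_t\right),\qquad Q\succeq0,\ R\succ0. \tag{1}$$

On a model $\vartheta=[\tilde A,\tilde B]$, policy iteration alternates two maps.

- **Policy evaluation:** $\mathrm{PE}(K,\vartheta)$ is the solution $P$, when unique, of
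$$P=Q+K^TRK+(\tilde A+\tilde BK)^TP(\tilde A+\tilde BK). \tag{2}$$
It exists and is positive semidefinite if $K$ stabilizes $\vartheta$.
- **Policy improvement:**
$$\mathrm{PI}(P,\vartheta):=-(R+\tilde B^TP\tilde B)^{-1}\tilde B^TP\tilde A. \tag{3}$$

Throughout, the Riccati equation of the plant is assumed to have a stabilizing solution. That is, some $K^*$ stabilizes $\theta$, with

$$P^*=\mathrm{PE}(K^*,\theta),\qquad K^*=\mathrm{PI}(P^*,\theta).$$

This is implicit in [1] and stated in [3]. It holds whenever $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. Define

$$F_*:=A+BK^*,\qquad \kappa:=\sum_{k\ge0}\|F_*^k\|_2^2,\qquad c_1:=1-\frac1{2\kappa^2}\in\left[\tfrac12,1\right). \tag{4}$$

## 3 Indirect Policy Iteration: Contraction → Perturbation → ISS

### 3.1 Algorithm definition

**Initialization.** Choose a model $\theta_0$, a matrix $H_0\succ0$ and a gain $\hat K_0$ that stabilizes $\theta_0$. Set $\hat P_0=\mathrm{PE}(\hat K_0,\theta_0)$.

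**Learning and design.** Episode $i\ge1$ collects $\tau\ge1$ samples $d_t=[x_t^T,u_t^T]^T$ and $x_{t+1}$. The input is $u_t=\hat K_{i-1}x_t+\eta_t$, with arbitrary excitation $\eta_t$. With sums taken over the episode,

$$H_i=H_{i-1}+\sum_t d_td_t^T,\qquad \theta_i=\Big(\theta_{i-1}H_{i-1}+\sum_t x_{t+1}d_t^T\Big)H_i^{-1}, \tag{5a}$$

$$\hat K_i=\mathrm{PI}(\hat P_{i-1},\theta_i),\qquad \hat P_i=\mathrm{PE}(\hat K_i,\theta_i). \tag{5b}$$

We write $\theta_i=[\hat A_i,\hat B_i]$. A *run* is a sequence initialized as above and satisfying (5) for all $i\geq 1$.

**Estimation error.** Since $x_{t+1}=\theta d_t$, the product $(\theta_i-\theta)H_i$ does not depend on $i$. Hence

$$\theta_i-\theta=(\theta_0-\theta)H_0H_i^{-1},\qquad \|\theta_i-\theta\|_F\le\Delta\theta_i^{\rm Upper}:=\|(\theta_0-\theta)H_0\|_F\|H_i^{-1}\|_F. \tag{6}$$

As $H_i$ is nondecreasing, $\Delta\theta^{\rm Upper}_i$ is nonincreasing. Thus $\|\Delta\theta^{\rm Upper}\|_\infty=\Delta\theta_0^{\rm Upper}<\infty$, whatever the data.

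**Remark 1 (Indexing).** We index as in [3, Algorithm 4]. In [1], the matrix evaluated on $\theta_i$ is called $\hat P_{i+1}$, and $\hat P_0$ is left unspecified. The proof of Theorem 1 uses the estimates only through (6), so it also covers that convention: apply it to the models $\theta_0,\theta_0,\theta_1,\dots$

### 3.2 Convergence analysis

We first consider one step on the true plant.

**Lemma 1 (Nominal step).** *Let $K$ stabilize $\theta$, and let $P=\mathrm{PE}(K,\theta)$. Then $K'=\mathrm{PI}(P,\theta)$ stabilizes $\theta$, and $P'=\mathrm{PE}(K',\theta)$ satisfies*

$$\|P'-P^*\|_F\le c_1\|P-P^*\|_F.$$

The proof is in Appendix A.1. The estimate survives small model errors, uniformly on bounded sets.

**Lemma 2 (Perturbed step).** *For every $r>0$ there is $L>0$, depending only on $(A,B,Q,R,r)$, with the following property. Let $\vartheta,\vartheta'$ be within Frobenius distance $\delta\le1/L$ of $\theta$. Let $K$ stabilize $\vartheta$, and suppose that $P=\mathrm{PE}(K,\vartheta)$ satisfies $\|P-P^*\|_F\le r$. Then $K$ stabilizes $\theta$, the gain $K'=\mathrm{PI}(P,\vartheta')$ stabilizes $\vartheta'$, and*

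$$\|\mathrm{PE}(K',\vartheta')-P^*\|_F\le c_1\|P-P^*\|_F+L\delta.$$

The proof is in Appendix A.2. Iterating Lemma 2 gives the main result.

**Theorem 1.** *Let $c_1$ be as in (4). For every $r>0$ there is $c_2>0$, depending only on $(A,B,Q,R,r)$, such that for any $\tau\ge1$, any excitation and any initialization as in Section 3.1,*

$$\|\hat P_i-P^*\|_F\le c_1^i\,\|\hat P_0-P^*\|_F+\frac{c_2}{1-c_1}\,\|\Delta\theta^{\rm Upper}\|_\infty\qquad\text{for all } i\ge0 \tag{7}$$

*in each of the following cases.*

**(a) Small model error:** *$\|\hat P_0-P^*\|_F\le r$ and $\|\Delta\theta^{\rm Upper}\|_\infty\le r/c_2$. In this case (5) is automatically well defined, every $\hat K_i$ stabilizes both $\theta_i$ and $\theta$, and $\|\hat P_i-P^*\|_F\le r$ for all $i$.*

**(b) Arbitrary model error:** *the run satisfies $\|\hat P_i-P^*\|_F\le r$ for all $i$.*

*Consequently, a run satisfies an inequality of the form (7) for some $c_1\in(0,1)$ and $c_2>0$ if and only if $\{\hat P_i\}$ is bounded.*

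**Corollary 1.** *Suppose that $\hat K_i$ stabilizes $\theta_i$ and $\|\hat P_i-P^*\|_F\le r$ for all $i$, as is automatic in case (a). Then*

$$\|\hat P_{i+1}-P^*\|_F\le c_1\|\hat P_i-P^*\|_F+c_2\,\Delta\theta_i^{\rm Upper}. \tag{8}$$

*If also $\lambda_{\min}(H_i)\to\infty$, as happens for persistent data, then $\hat P_i\to P^*$ and $\hat K_i\to K^*$.*

Both results are proved in Appendix A.3.

## 4 Why Stabilizable Estimates Are Not Enough

In [1], inequality (7) is asserted under the following hypothesis alone.

**Assumption 1.** Every estimate $(\hat A_i,\hat B_i)$ is stabilizable.

The longer treatments also require $\hat P_i$ to dominate the Riccati solution of the current estimate. See [4, Assumption 3], which refers to [2, Assumptions 1 and 2]. Neither set of hypotheses suffices.

**Proposition 1.** *Each of the following occurs for IPI.*

1. *For a scalar stabilizable plant with $Q=R=1$, Gaussian excitation and any $\tau$, Assumption 1 holds and every $\hat K_i$ stabilizes $\theta_i$, yet $\hat P_i\to\infty$ almost surely.*
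2. *For a scalar controllable plant with $Q=R=1$, Gaussian excitation and a fixed initialization, Assumption 1 holds almost surely, yet no deterministic constants make (7) hold almost surely.*
3. *For a two-state plant with $Q=0$ and a suitable deterministic excitation, every $\hat A_i$ is Schur stable, $\theta_i\to\theta$, every $\hat K_i$ stabilizes $\theta_i$, and every $\hat P_i$ dominates the Riccati solutions of all estimates. Yet $\|\hat P_i\|_F\to\infty$.*

The examples are given in Appendix B. They play no part in the proof of Theorem 1.

**Remark 2 (Initialization).** One cannot replace the initialization by the condition $\hat P_0\succeq P^*$ of [2, Theorem 4], even with an exact model. Take

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=1,\quad \hat P_0=\begin{bmatrix}17&4\\4&3\end{bmatrix}.$$

Then $\hat P_0\succeq P^*=\operatorname{diag}(1,2)$, but the improved gain $[0,-1]$ gives the closed-loop eigenvalue $-1$.

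## 5 Comparison with Earlier Proofs

- **Nominal step.** The first half of the proof of Lemma 1 is Hewer's classical stability and monotonicity result [6]. Comparing a policy iteration step with a value iteration step is standard; see [7], [8] and, for the bound on the latter, [3, eq. (8)]. Bounding the optimality gap by the one-step improvement is a matrix form of the gradient domination of Fazel et al. [9]. We add the Pythagorean inequality (F3) below, which turns these facts into a global contraction in the norm that (7) requires.

- **Perturbed step.** The proofs in [2], [3] track the perturbation through gains and vectorized Lyapunov operators. Here one convergent subsequence and the smoothness of rational maps replace those estimates. The Riccati solutions of the estimated models never appear.

- **Iteration.** The induction in case (a) is that of [5, Lemma 2]. That lemma and [3, Theorem 7] start near $P^*$. For an arbitrary stabilizing gain, [5, Theorem 2] adds a second stage, with $Q\succ0$, that steers the iterates into this neighborhood. Since Lemma 1 is global, no second stage is needed here.

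- **Constants.** Our $c_1$ is explicit, but $c_2$ is not; the statement in [1] asserts only that the constants exist. For errors in policy evaluation and $Q\succ0$, explicit constants are given in [7], [10]. Small-disturbance ISS of perturbed gradient and Gauss–Newton updates is proved in [11].

## 6 Takeaways and Future Works

- In the setting of Sections 2 and 3.1, the ISS inequality holds **precisely on the bounded runs**.
- Its substance lies in the **small-error regime**, where stabilizability of the estimates is a conclusion. For large errors, (7) says no more than boundedness.
- A natural next step is a **safeguard** that keeps $\hat P_i$ bounded from an arbitrary initial model.

## Appendix A: Proof of the Main Result

Write $F_K:=A+BK$ and $T_K(X):=Q+K^TRK+F_K^TXF_K$. We use three elementary facts.

**(F1)** If $F$ is Schur stable, the unique solution of $X-F^TXF=W$ is $X=\sum_{k\ge0}(F^k)^TWF^k$. It is monotone in $W$.

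**(F2)** If $X\succeq0$ and $G=\mathrm{PI}(X,\theta)$, completing the square gives, for every $K$,
$$T_K(X)=T_G(X)+(K-G)^T(R+B^TXB)(K-G).$$

**(F3)** If $X,Y\succeq0$, then $\operatorname{tr}(XY)\ge0$, so $\|X+Y\|_F^2\ge\|X\|_F^2+\|Y\|_F^2$. In particular, $\|\cdot\|_F$ is monotone on positive semidefinite matrices.

### A.1 Proof of Lemma 1

From $P=T_K(P)$ and (F2),

$$P-F_{K'}^TPF_{K'}\succeq(K-K')^TR(K-K').$$

Suppose $F_{K'}v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. The Hermitian form of the left side is nonpositive at $v$, so $(K-K')v=0$. Then $F_Kv=\lambda v$, which is impossible. Hence $K'$ stabilizes $\theta$.

Put $E=P-P^*$, $E'=P'-P^*$ and $D=P-P'$, so that $E=E'+D$. By (F2),

$$D-F_{K'}^TDF_{K'}=P-T_{K'}(P)\succeq0,\qquad E'-F_{K'}^TE'F_{K'}=T_{K'}(P^*)-P^*\succeq0.$$

Thus $D,E'\succeq0$ by (F1). Using $P'\preceq P$ and then (F2),

$$P'=T_{K'}(P')\preceq T_{K'}(P)\preceq T_{K^*}(P)=P^*+F_*^TEF_*.$$

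This says $E-F_*^TEF_*\preceq D$. By (F1), $0\preceq E\preceq\sum_k(F_*^k)^TDF_*^k$, so $\|E\|_F\le\kappa\|D\|_F$. Finally, (F3) gives

$$\|E'\|_F^2\le\|E\|_F^2-\|D\|_F^2\le(1-\kappa^{-2})\|E\|_F^2\le c_1^2\|E\|_F^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Suppose that for each $L=n\in\{1,2,\dots\}$ the claim fails for some $(\delta_n,\vartheta_n,\vartheta_n',K_n,P_n)$. Then $\vartheta_n,\vartheta_n'\to\theta$. The $P_n$ are bounded, and so are the $K_n$, because $K_n^TRK_n\preceq P_n$ by (2). Pass to a subsequence with $(K_n,P_n)\to(K,P)$.

*The limit $K$ stabilizes $\theta$.* By continuity, $P=T_K(P)$ and $F_K$ has spectral radius at most one. With $E=P-P^*$, (F2) gives

$$E-F_K^TEF_K=T_K(P^*)-P^*=(K-K^*)^T(R+B^TP^*B)(K-K^*).$$

Suppose $F_Kv=\lambda v$ with $v\ne0$ and $|\lambda|=1$. The form of the left side vanishes at $v$, so $(K-K^*)v=0$. Then $F_*v=\lambda v$, which is impossible.

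*One step is Lipschitz near the limit.* For $z=(\tilde K,\vartheta,\vartheta')$, let

$$f(z)=\mathrm{PE}(\tilde K,\vartheta),\qquad g(z)=\mathrm{PE}\big(\mathrm{PI}(f(z),\vartheta'),\vartheta'\big).$$

Measure triples by the largest of their three Frobenius norms. At $(K,\theta,\theta)$, both evaluated gains are stabilizing, by Lemma 1. Schur stability is an open condition, and PE and PI there solve nonsingular linear systems with polynomial coefficients. Hence, on a small closed ball around $(K,\theta,\theta)$, both gains stabilize their models and $f,g$ are smooth. Let $\ell$ be a common Lipschitz constant on this ball.

For large $n$, the points $z_n=(K_n,\vartheta_n,\vartheta_n')$ and $\bar z_n=(K_n,\theta,\theta)$ lie in the ball, at distance at most $\delta_n$ from each other. So both stability claims hold, and Lemma 1 gives

$$\begin{aligned}\|g(z_n)-P^*\|_F&\le\|g(\bar z_n)-P^*\|_F+\ell\delta_n\\&\le c_1\|f(\bar z_n)-P^*\|_F+\ell\delta_n\\&\le c_1\|P_n-P^*\|_F+2\ell\delta_n.\end{aligned}$$

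Once also $n\ge2\ell$, this contradicts the choice of the $n$-th tuple. $\blacksquare$

### A.3 Proofs of Theorem 1 and Corollary 1

Take $L$ from Lemma 2 and set

$$c_2=\max\Big\{Lr,\ \frac{L}{1-c_1}\Big\},\qquad e_i=\|\hat P_i-P^*\|_F,\qquad\delta=\|\Delta\theta^{\rm Upper}\|_\infty.$$

*Case (a).* Here $\delta\le1/L$ and $L\delta\le(1-c_1)r$. Suppose that $\hat K_i$ stabilizes $\theta_i$ and $e_i\le r$, as is true for $i=0$. By (6) and Lemma 2, $\hat K_i$ stabilizes $\theta$, $\hat K_{i+1}$ stabilizes $\theta_{i+1}$, and

$$e_{i+1}\le c_1e_i+L\delta\le r.$$

By induction this holds for all $i$. Summing the geometric series and using $L\le c_2$ gives (7).

*Case (b).* If $\delta\le r/c_2$, case (a) applies. Otherwise $e_i\le r<c_2\delta$, which implies (7).

Every bounded run falls under (b) for some $r$. Conversely, (7) implies boundedness because $\delta<\infty$. $\blacksquare$

*Corollary 1.* Both $\theta_i$ and $\theta_{i+1}$ lie within $\Delta\theta_i^{\rm Upper}$ of $\theta$. If $\Delta\theta_i^{\rm Upper}\le1/L$, Lemma 2 gives (8). Otherwise $e_{i+1}\le r\le c_2\Delta\theta_i^{\rm Upper}$, which also gives (8).

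If $\lambda_{\min}(H_i)\to\infty$, then $\Delta\theta_i^{\rm Upper}\to0$. Hence $\limsup e_i\le c_1\limsup e_i$, and the bounded sequence $e_i$ tends to zero. By continuity, $\hat K_i=\mathrm{PI}(\hat P_{i-1},\theta_i)\to K^*$. $\blacksquare$

## Appendix B: Proof of Proposition 1

In all three examples, the initial state is $x_1=0$ and $H_0=I$.

### B.1 Items 1 and 2

Take $Q=R=1$, $\theta_0=[1,1]$, $\hat K_0=-1/2$ and independent $\eta_t\sim\mathcal N(0,1)$.

Consider a step (5b) from $p>0$ on a model $[1,b]$ with $b\ne0$. The new gain $k$ gives the closed loop $\phi=1+bk=1/(1+b^2p)\in(0,1)$. Since $1-\phi^2\le2(1-\phi)=2|bk|$, the new cost is

$$\frac{1+k^2}{1-\phi^2}\ge\frac{2|k|}{2|bk|}=\frac1{|b|}. \tag{9}$$

*Item 1.* Let $A=B=0$. The state stays at zero, and (6) gives

$$\theta_i=\Big[1,\ \Big(1+\sum_{t\le i\tau}\eta_t^2\Big)^{-1}\Big].$$

Every estimate is controllable, and every gain stabilizes its model. By (9), $\hat P_i\ge1+\sum_{t\le i\tau}\eta_t^2\to\infty$ almost surely, whereas $\|\Delta\theta^{\rm Upper}\|_\infty=2$.

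*Item 2.* Let $A=0$, $B=-1$ and $\tau=1$. Given the past, (6) shows that $\hat B_i$ is a rational function of $\eta_i$ that tends to $-1$ at infinity. It is therefore almost surely nonzero, so Assumption 1 holds almost surely. Moreover,

$$\theta_1=\Big[1,\ \frac{1-\eta_1^2}{1+\eta_1^2}\Big].$$

By (9), $\hat P_1$ exceeds any fixed number with positive probability. The right side of (7) is deterministic. $\blacksquare$

### B.2 Item 3

Take

$$A=\frac12\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=0_{2\times2},\quad Q=0,\quad R=I,\quad\theta_0=[A,I],\quad\tau=2.$$

The state stays at zero, so $\theta_i=[A,\hat B_i]$ with $\hat B_i=(I+\sum_{t\le2i}\eta_t\eta_t^T)^{-1}$. A positive semidefinite $2\times2$ matrix is a sum of two terms $\eta\eta^T$. The excitation can therefore produce any nonincreasing sequence of positive definite matrices $\hat B_i$ starting at $I$.

Every estimate has stabilizing Riccati solution $0$. It remains to make $\hat B_i\to0$ and $\|\hat P_i\|_F\to\infty$ with stabilizing gains.

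Let $W=\begin{bmatrix}1&10\\10&101\end{bmatrix}\succ0$. The matrix $(I+W\operatorname{diag}(1,\mu))^{-1}A$ has trace $-5/2$ at $\mu=0$. Hence there is $\varepsilon\in(0,1)$ such that it is not Schur stable for $0\le\mu\le\varepsilon$.

Call a pair $(P,M)$ with $M\succ0$ *admissible* if $P=pU\operatorname{diag}(1,\mu)U^T$ for a rotation $U$, with

$$0\le\mu\le\varepsilon,\qquad p\ge4\|W\|_2/\lambda_{\min}(M)^2.$$

If $(\lambda,v)$ is a real eigenpair of a stable closed loop with gain $K$ and cost matrix $P$, then (2) gives

$$v^TPv=\frac{\|Kv\|_2^2}{1-\lambda^2}. \tag{10}$$

*Start.* Take $\hat K_0=\operatorname{diag}(\lambda,0)-A$. As $\lambda\uparrow1$, (10) shows that one eigenvalue of $\hat P_0$ diverges while the other stays bounded. So $(\hat P_0,I)$ is admissible for $\lambda$ close to $1$.

*Step.* Given an admissible pair $(P,M)$ and $s\in[0,1]$, set

$$M_s=sU(W/p)^{1/2}U^T\preceq M/2,\qquad K_s=\mathrm{PI}(P,[A,M_s]).$$

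Since $A$ commutes with rotations, the closed loop is

$$C_s=A+M_sK_s=(I+M_s^2P)^{-1}A=U\big(I+s^2W\operatorname{diag}(1,\mu)\big)^{-1}A\,U^T.$$

It is Schur stable at $s=0$ but not at $s=1$. Let $s_*>0$ be the first value at which its spectral radius is one. As $0<\det C_s\le1/4$, one eigenvalue of $C_{s_*}$ is $\pm1$ and the other is real with modulus at most $1/4$. Both are simple, so their eigenpairs vary continuously near $s_*$.

The eigenvector $v$ for $\pm1$ has $K_{s_*}v\ne0$, because $A$ is Schur stable. By (10), as $s\uparrow s_*$, one eigenvalue of $P_s=\mathrm{PE}(K_s,[A,M_s])$ diverges while the other stays bounded. Also $M_s\to M_{s_*}\succ0$. So $(P_s,M_s)$ is admissible for some $s<s_*$, and we take it as the next pair $(\hat P_{i+1},\hat B_{i+1})$.

This yields a run with stabilizing gains, $\hat B_i\preceq2^{-i}I$ and $\|\hat P_i\|_2\ge4^{i+1}\|W\|_2$. $\blacksquare$
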